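# Free Random Projection at Every Word Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free random projection maps data through words in independent Haar orthogonal matrices. Hayase, Collins and Inoue computed the limiting effective dimension of its averaged kernel as the dimension $d$ tends to infinity, with the word length, the number of generators and the ridge parameter fixed. We prove that the free prediction holds at finite $d$ with error $O(\sqrt d\log^2d)$, simultaneously for all word lengths and all ridge parameters. The data matrix is arbitrary, and the constant does not depend on the number of generators. The bound is optimal up to the logarithmic factor, because long words leave an effective dimension of order at least $\sqrt d$ where the prediction tends to zero. The proof rests on a change of measure that alters the $\ell$-th power of a random matrix by rank at most $2\ell$.

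## 1 Introduction

Free random projection (FRP) was proposed by Hayase, Collins and Inoue [1] as an input map for in-context reinforcement learning. Each projection is a word of length $\ell$ in $n$ random orthogonal matrices of size $d$. The main theorem of [1] expresses the limiting effective dimension of the averaged kernel through the $S$-transform. It also shows that this limit decreases in $\ell$ when the number of words is held constant.

That theorem sends $d$ to infinity first, gives no rate, and assumes a compactly supported limiting data spectrum. It therefore leaves open what longer words do in a given dimension. The same matrices are reused at every position of a word, so finite-size effects can accumulate with $\ell$.

This paper makes three contributions.

1. Theorem 3.1 replaces the limit by a finite-dimensional estimate that is uniform in the word length, the ridge parameter, the number of generators and the data.
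2. Theorem 3.2 shows that the rate is optimal up to a factor $\log^2d$, for every number of generators.
3. Corollaries 3.3 and 3.4 quantify the decrease in $\ell$ at finite $d$ and show that, for whitened data, **the effective dimension saturates near $\sqrt d$ once the word length passes $\sqrt d$**, up to logarithmic factors.

### 1.1 Related Work

**Powers of Random Matrices.** For a fixed exponent, the limiting singular values of powers are described by Haagerup and Larsen [2] and, for independent entries, by Alexeev, Götze and Tikhomirov [3]. Finer estimates are available for fixed polynomials in Haar unitaries [4]. Hanin and Paouris [5] treat long products of *independent* Gaussian matrices. The closest results on growing powers of *one* matrix are due to Seleznova [6] and Seleznova and Dörnemann [7]. They study the Frobenius norm of complex Ginibre powers and find that it leaves its free value at exponent $\sqrt d$. We know of no earlier law for the effective dimension of a power that is uniform in the exponent, even in the Gaussian case.

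**Eigenvalues of Invariant Matrices.** Basak and Dembo [8] found the limiting eigenvalue distribution of a sum of Haar orthogonal matrices, using the invertibility estimates of Rudelson and Vershynin [9]. Bao, Erdős and Schnelli [10] proved a local single ring theorem in the bulk. We need a resolvent bound of the kind proved in [9], and we include a short proof. Our lower bound uses the integral formula for invariant subspaces of Dedieu and Shub [11], in its real form from [12].

**Methods.** The link between moments of $\|Bx\|$ and the $S$-transform comes from multiplicative spherical integrals [13, 14]. That an update of a matrix power lies in a Krylov space is familiar in numerical analysis [15]. Lemma B.1 adapts the loop-equation argument of [16] and the phase method of [17, 18]. Lemma B.2 is a weak form of a theorem of Thompson [19].

## 2 Preliminaries

### 2.1 The Averaged Kernel

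Let $n\ge2$, and let $U_1,\dots,U_n$ be independent and Haar distributed on $\mathrm O(d)$. Put $T=n^{-1/2}\sum_iU_i$. The $n_w=n^\ell$ words $U_{i_1}\cdots U_{i_\ell}$ sum to $\sqrt{n_w}\,T^\ell$. For data $X\in\mathbb R^{d\times p}$, the averaged kernel and effective dimension of [1] are therefore
$$K=(T^\ell X)^\top T^\ell X,\qquad d_{\rm eff}(\ell,\gamma)=\operatorname{Tr}[K(K+\gamma I_p)^{-1}],\quad\gamma>0 .$$
For a matrix $B$ with singular values $s_1(B)\ge s_2(B)\ge\cdots$, extended by zeros, write
$$D(B,\gamma)=\sum_i\frac{s_i(B)^2}{s_i(B)^2+\gamma}.$$
Then $d_{\rm eff}(\ell,\gamma)=D(T^\ell X,\gamma)$.

### 2.2 The Free Prediction

Define $\kappa=\kappa(\ell,\gamma)\in[0,d)$ by
$$\kappa=D\bigl(X,\gamma\rho(\kappa)^{-\ell}\bigr),\qquad \rho(k)=\frac{d-k}{d-k/n}.\tag{2.1}$$
The right side is continuous and nonincreasing in $\kappa$ and tends to $0$ as $\kappa\to d$, so there is exactly one solution. If $X\neq0$ and $\nu$ is the empirical spectral distribution of $XX^\top$, then (2.1) reads
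$$\chi(-\kappa/d)=-\frac1\gamma,\qquad \chi(z)=\frac z{z+1}\Bigl(\frac{z/n+1}{z+1}\Bigr)^\ell\mathscr S_\nu(z).$$
This is the equation of [1, Theorem 4.1], evaluated at the actual data spectrum. Its solution is normalized by $d$. The limit of $d_{\rm eff}/p$ thus carries a factor $\lim d/p$, which is absent from the statement in [1] and equals one in its experiments.

### 2.3 Challenges in Letting the Word Length Grow

The matrix $T$ is far from normal, and the singular values of $T^\ell$ spread over a range exponential in $\ell$. A rank-$\ell$ change of $T$ can also change $T^\ell$ by rank $\ell^2$. An error of that size is useless at $\ell\approx\sqrt d$.

We compare $T$ with a truncated orthogonal matrix $Z$ and weight the law of $Z$ by $\|Z^\ell x\|^{-k}$. Under the weighted law, the single trajectory $x,Zx,\dots,Z^\ell x$ locates the ridge parameter at which the effective dimension equals $k$. The weight can then be removed by a change that takes values in the span of this trajectory, and such a change alters $Z^\ell$ by rank at most $2\ell$. This handles $\ell\lesssim\sqrt d/\log d$. The result at the largest such length locates the moduli of the eigenvalues of $T$, which control all longer words.

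## 3 Kernel Analysis at Finite Dimension

The proofs are given in the Supplementary Materials.

**Theorem 3.1.** *For every $A>0$ there is a constant $C_A$ such that, for all $d,n\ge2$, $p\ge1$ and $X\in\mathbb R^{d\times p}$, with probability at least $1-d^{-A}$,*
$$\sup_{\ell\ge1}\ \sup_{\gamma>0}\ \bigl|d_{\rm eff}(\ell,\gamma)-\kappa(\ell,\gamma)\bigr|\le C_A\sqrt d\,\log^2d .$$

Random data independent of the $U_i$ are covered by conditioning. Dividing by $d$ gives the limit formula of [1], almost surely as well as in expectation, and without compact support. Since $C_A$ does not depend on $n$, letting $n\to\infty$ at fixed $d$ gives the same estimate for powers of a real Ginibre matrix, with $\rho(k)=1-k/d$.

**Theorem 3.2.** *There are absolute constants $c,C,d_0>0$ such that, if $d\ge d_0$, $n\ge2$, $XX^\top\succeq\gamma d^{-2}I_d$ and $\ell\ge C\sqrt d\log d$, then*
$$\mathbb E\,d_{\rm eff}(\ell,\gamma)\ge c\sqrt d .$$

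By (2.1), $\kappa(\ell,\gamma)\to0$ as $\ell\to\infty$. Hence **the error in Theorem 3.1 cannot be replaced by $o(\sqrt d)$**, for any $n$.

The monotonicity found in [1] takes the following finite-dimensional form. Primes refer to the parameters $(n',\ell')$.

**Corollary 3.3.** *Let $n^\ell=(n')^{\ell'}$ with $\ell<\ell'$, and let $X\ne0$. Then $\kappa'<\kappa$, and with probability at least $1-2d^{-A}$, for all $\gamma>0$,*
$$d_{\rm eff}-d_{\rm eff}'\ge\kappa-\kappa'-2C_A\sqrt d\log^2d .$$
*If $XX^\top=I_d$ and $y=\kappa/d$, then $\kappa-\kappa'\ge d\,y^2(1-y)/(28(1+\ell y))$.*

**Corollary 3.4.** *Let $XX^\top=I_d$, fix $\gamma>0$, and let $d\to\infty$ with any $n=n(d)\ge2$.*

1. *If $\ell\to\infty$ and $\ell=o(\sqrt d/\log d)$, then $d_{\rm eff}\sim\kappa\sim\frac n{n-1}\frac{d\log\ell}{\ell}$ in probability.*
2. *If $\ell\ge C\sqrt d\log d$, then $c\sqrt d\le\mathbb E\,d_{\rm eff}\le C'\sqrt d\log^2d$ for large $d$.*
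3. *If $\ell/(\sqrt d\log d)\to\infty$, then $\mathbb E\,d_{\rm eff}/\kappa\to\infty$.*

## 4 Discussion

As a fraction of $d$, the free prediction is accurate at every word length. In relative terms, for whitened data and a fixed ridge, it holds below $\sqrt d/\log d$ and fails above $\sqrt d\log d$. The failure is caused by the eigenvalues of $T$ that lie just outside the unit circle, whose directions survive arbitrarily long words.

We have not closed the logarithmic gap between Theorems 3.1 and 3.2. Optimality refers to the uniform bound, and smaller errors are expected for fixed $\ell$. The permutation representation used in [1] is not covered. The results concern the kernel and imply no bound on the return of a trained agent.

# Supplementary Materials

## A Notations

*With high probability* means with probability at least $1-d^{-A}$, for any prescribed $A$ and all $d\ge d_0(A)$. Constants $c,C$ depend at most on $A$. Polynomially many such events may be intersected. Since $d_{\rm eff}$ and $\kappa$ lie in $[0,d]$, we may assume that $d$ is large. We also assume $X\ne0$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ of a matrix are the operator and Frobenius norms.

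For $0<k<\operatorname{rank}X$, define $\gamma_X(k)$ by $D(X,\gamma_X(k))=k$, and put
$$\gamma_\ell(k)=\rho(k)^\ell\gamma_X(k).$$
This decreasing function is the inverse of $\kappa(\ell,\cdot)$. We will use the elementary bounds
$$-(\log\rho)'(k)=\frac1{d-k}-\frac1{nd-k}\ge\frac1{2(d-k)},\tag{A.1}$$
$$|D(B,\gamma)-D(B',\gamma)|\le\operatorname{rank}(B-B'),\tag{A.2}$$
and, for $B$ with $d$ rows,
$$s_k(B)^2\ge d\gamma\ \Rightarrow\ D(B,\gamma)>k-1,\qquad s_{k+1}(B)^2\le\gamma/d\ \Rightarrow\ D(B,\gamma)<k+1.\tag{A.3}$$

Let $Z$ be $\sqrt n$ times the upper left $d\times d$ corner of a Haar matrix in $\mathrm O(nd)$. The laws of $T$ and $Z$ are invariant under left and right multiplication by $\mathrm O(d)$. For $m+j\le N$, the $m\times j$ corner of a Haar matrix in $\mathrm O(N)$ has density proportional to
$$\det(I-B^\top B)^{(N-m-j-1)/2}\,\mathbf 1_{\|B\|<1};\tag{A.4}$$
see [20, Chapter 7]. In particular $Z$ is almost surely invertible.

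## B Proof of Theorem 3.1

### B.1 Comparison with a Truncated Orthogonal Matrix

Put $\sigma^2=1-1/n$. The Kesten–McKay law $\mu_n$ has density $\sqrt{4\sigma^2-x^2}/(2\pi(1-x^2/n))$ on $[-2\sigma,2\sigma]$.

**Lemma B.1.** *For $M=T$ and for $M=Z$, with high probability,*
$$\sup_{x\ge0}\bigl|\#\{i\le d:s_i(M)\le x\}-d\,\mu_n([-x,x])\bigr|\le C\log^2d .$$

*Proof.* By monotonicity and a union bound over the $d$-quantiles, it suffices to treat one $x\in[0,2\sigma]$. Steps 1–4 assume $n\ge3$.

*Step 1: the loop equation.* Write $M=n^{-1/2}\sum_iV_i$, with $V_i=U_i$ for $T$ and $V_i=Z/\sqrt n$ for $Z$. Let $E_{ab}$ be the matrix units. For Haar $O\in\mathrm O(N)$ and a smooth matrix function $Y$, differentiate $(YO^\top)_{ac}$ along $(E_{ac}-E_{ca})O$ and sum over $a,c$. Invariance gives
$$(N-1)\,\mathbb E\operatorname{Tr}(O^\top Y)=\mathbb E\sum_{a,b}(\partial_{E_{ab}-OE_{ba}O}Y)_{ab}.$$
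Hence, for smooth $Y=Y(M)$,
$$d_*\,\mathbb E\operatorname{Tr}(M^\top Y)=\mathbb E\sum_{a,b}(\partial_{F_{ab}}Y)_{ab},\qquad F_{ab}=E_{ab}-\frac1n\sum_iV_iE_{ba}V_i,\tag{B.1}$$
where $d_*=d-1$ for $T$ and $d_*=d-1/n$ for $Z$.

Let $|\operatorname{Re}z|\le2\sigma$ and $\eta=\operatorname{Im}z\in(0,1]$. Put
$$G=(M^\top M-z^2)^{-1},\quad\tilde G=(MM^\top-z^2)^{-1},\quad R=MG,\quad g=\frac zd\operatorname{Tr}G,\quad\theta_i=\operatorname{Tr}V_i^\top R .$$
Then $g$ is the Stieltjes transform of the empirical law of the numbers $\pm s_i(M)$. The singular value decomposition gives
$$\operatorname{Tr}M^\top R=d(1+zg),\qquad W:=\|R\|_2^2+|z|^2\|G\|_2^2=\frac{d\operatorname{Im}g}\eta,\qquad\|\nabla g\|_2\le\frac{C\sqrt W}{d\eta}.$$
From $\partial_FR=-z^2\tilde GFG-RF^\top R$ and $\|V_i\|\le1$ we get
$$\sum_{a,b}(\partial_{F_{ab}}R)_{ab}=-d^2g^2+\frac1n\sum_i\theta_i^2+O(W),$$
and
$$\frac1n\sum_i\theta_i^2=\frac{d^2(1+zg)^2}n+\frac1{2n^2}\sum_{i,j}(\theta_i-\theta_j)^2.$$

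*Step 2: the last sum.* It vanishes for $Z$. For $T$ we claim that $\mathbb E[|\theta_i-\theta_j|^2\mid T]\le8W$.

Take $(i,j)=(1,2)$. The Haar matrix $O=U_1^\top U_2$ is independent of $U_1$ and has simple eigenvalues almost surely. Let $\Pi_1,\Pi_2,\dots$ be the projections onto its irreducible invariant planes and lines, ordered by rotation angle. Exchanging the restrictions of $U_1$ and $U_2$ to the range of $\Pi=\Pi_a$ sends $(U_1,O)$ to
$$\bigl(U_1(I-\Pi+O\Pi),\ O(I-\Pi)+O^\top\Pi\bigr).$$
This reverses one rotation of $O$ and multiplies $U_1$ by an orthogonal function of $O$, so it preserves the joint law. It also preserves $T$, and it changes the sign of only the $a$-th term in
$$\theta_1-\theta_2=\sum_a\operatorname{Tr}\bigl[((U_1-U_2)\Pi_a)^\top R\Pi_a\bigr].$$
The terms are thus conditionally orthogonal. The $a$-th has squared modulus at most $8\|R\Pi_a\|_2^2$, which proves the claim.

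Apply (B.1) to $Y=\phi(g)R$, and note that $\|\sum R_{ab}F_{ab}\|_2\le2\|R\|_2$. With $P(g)=g^2+1+zg-(1+zg)^2/n$, we obtain
$$|\mathbb E\,P(g)\phi|\le C\,\mathbb E\Bigl[\Bigl(\frac{\operatorname{Im}g}{d\eta}+\frac{|1+zg|}d\Bigr)|\phi|+\frac{\operatorname{Im}g}{(d\eta)^2}|\nabla\phi|\Bigr].\tag{B.2}$$

*Step 3: stability.* Let $\zeta$ be the root of $\sigma^2\zeta^2+z\zeta+1=0$ in the upper half-plane. It is the Stieltjes transform of a semicircle law, and in our range $\operatorname{Im}\zeta\ge c|z^2-4\sigma^2|^{1/2}$. We have
$$P(g)=(1-z^2/n)(g-g_0)(g-g_1),\qquad g_0=-\frac1{z+\zeta},\qquad g_1=\frac1{\zeta+z/(n-1)},$$
and $g_0$ is the Stieltjes transform of $\mu_n$.

Since $|1-z^2/n|\ge(1-2/n)^2\ge1/9$, both roots are bounded. The discriminant of $P$ is $z^2-4\sigma^2$, so
$$-\operatorname{Im}g_1\ge c\operatorname{Im}\zeta\ge c'(|g_0-g_1|+\eta).$$
Therefore each of $\operatorname{Im}g$, $|g-g_0|$ and $\eta|1+zg|$ is at most $C|g-g_1|$.

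Put $\Lambda=|g-g_0|$ and, for an integer $q\ge1$, take $\phi=\Lambda^{2q-2}\,\overline{(g-g_0)}/(g-g_1)$ in (B.2). This gives
$$\mathbb E\Lambda^{2q}\le\frac C{d\eta}\mathbb E\Lambda^{2q-1}+\frac{Cq}{(d\eta)^2}\mathbb E\Lambda^{2q-2}.$$
By Hölder's inequality, $\|\Lambda\|_{L^{2q}}\le C\sqrt q/(d\eta)$.

*Step 4: counting.* For a probability measure with Stieltjes transform $g$, the mass of $[-x,x]$ differs from $\pi^{-1}\operatorname{Im}\int_{-x}^xg(t+\mathrm i/d)\,dt$ by at most
$$\frac Cd\Bigl(1+\sum_\pm\ \sum_{0\le j\le\log_2d}\operatorname{Im}g(\pm x+\mathrm i2^j/d)\Bigr).$$
Indeed, the Poisson smoothing of the indicator has error at most $C\sum_\pm(1+d|s\pm x|)^{-1}$ at the point $s$. Apply this to $g$ and $g_0$, and move the integral of $g-g_0$ to the other three sides of $[-x,x]\times[1/d,1]$. By Step 3, the counting error has $L^{2q}$ norm at most $C\sqrt q\log d$. Markov's inequality with $q=\lceil\log d\rceil$ finishes the case $n\ge3$.

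*Step 5: $n=2$.* Write $s_i(M)^2=1+\cos t_i$ with $t_i\in[0,\pi]$. The law $\mu_2$ corresponds to the uniform law of $t$. Consider the Jacobi density on $[-1,1]^N$ proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_i(1-x_i)^a(1+x_i)^b .$$
For $Z$, (A.4) shows that the $\cos t_i$ have this law with $N=d$, $\beta=1$ and $a=b=-1/2$. For $T$, the $t_i$ are the absolute eigenangles of $U_1^\top U_2$. Given its determinant, Weyl's formula yields this law with $N=d/2+O(1)$, $\beta=2$ and $a,b\in\{\pm1/2\}$. In that case each point is counted twice, and there are at most two further points at $\pm1$.

By [17, Theorem 2 and (2.9)], the Jacobi points are the real parts of the conjugate pairs of zeros of $\Phi_{2N}$, where
$$\Phi_0=1,\qquad\Phi_{k+1}=z\Phi_k-\alpha_k\Phi_k^*,\qquad\Phi_k^*(z)=z^k\Phi_k(1/z).$$
Here $\alpha_{2N-1}=-1$. The other $\alpha_k\in(-1,1)$ are independent, with densities proportional to $(1-\alpha)^{s-1}(1+\alpha)^{s'-1}$, where $s,s'=\beta(2N-k)/4+O(1)$. Thus $|\mathbb E\alpha_k|+\mathbb E\alpha_k^2\le C/(2N-k)$.

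At $z=e^{\mathrm it}$, the phase $\varphi_k(t)$ of the Blaschke product $z\Phi_k/\Phi_k^*$ increases in $t$ and satisfies
$$\varphi_0=t,\qquad\varphi_{k+1}=\varphi_k+t-2\arg(1-\alpha_ke^{\mathrm i\varphi_k}).$$
The last term is bounded and equals $2\alpha_k\sin\varphi_k+O(\alpha_k^2)$. Successive conditioning gives
$$\mathbb E\,e^{\pm(\varphi_{2N-1}-2Nt)}\le\prod_{j\le2N}(1+C/j)\le d^C.$$
The number of zeros with angle in $(0,t]$ is $\varphi_{2N-1}(t)/2\pi+O(1)$. It therefore equals $Nt/\pi+O(\log d)$ with high probability. ∎

**Lemma B.2.** *One can couple $T$ and $Z$ so that $\operatorname{rank}(T-Z)\le C\log^2d$ with high probability.*

*Proof.* By Lemma B.1, with high probability the singular value lists $a,b$ of the two matrices satisfy $a_{i+r}\le b_i$ and $b_{i+r}\le a_i$, with $r=\lceil C\log^2d\rceil$. Put $c_i=\max(a_i,b_i)$ and $a_i^{(j)}=\min(c_i,a_{i-j})$, with $a_i=\infty$ for $i\le0$. Then $a^{(0)}=a$, $a^{(r)}=c$, and $a_i^{(j)}\le a_i^{(j+1)}\le a^{(j)}_{i-1}$.

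Suppose that $B$ has singular values $a^{(j)}$. By the converse of rank-one interlacing, there is a real vector $v$ such that $B^\top B+vv^\top$ has eigenvalues $(a^{(j+1)}_i)^2$. This matrix equals $(B+uv^\top)^\top(B+uv^\top)$ for a suitable $u$: a multiple of $B^{-\top}v$ if $B$ is invertible, and a unit vector in $\ker B^\top$ otherwise.

So the list $c$ is reached from $a$, and likewise from $b$, by a perturbation of rank at most $r$. Hence there are real matrices with singular values $a$ and $b$ that differ by rank at most $2r$. Multiply both by the same independent Haar matrices on the left and on the right. ∎

### B.2 Short Words

We first choose the ridge parameter at random.

**Lemma B.3.** *Let $B$ have $d$ rows and let $0<k<\operatorname{rank}B$. Let $\pi_{B,k}$ be the law on $(0,\infty)$ with density proportional to $\gamma^{-k/2-1}\det(I+B^\top B/\gamma)^{-1/2}$. If $\Gamma\sim\pi_{B,k}$, then*
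$$\mathbb P(|D(B,\Gamma)-k|\ge t)\le2e^{-t^2/d}.$$

*Proof.* Put $Y(u)=D(B,e^u)-k$. The density of $\log\Gamma$ has logarithmic derivative $Y/2$ and decays exponentially at both ends. Also $-d/4\le Y'\le0$. Integration by parts gives $\mathbb E\,Ye^{sY}=-2s\,\mathbb E\,Y'e^{sY}$. Hence $\log\mathbb Ee^{sY}\le ds^2/4$ for all real $s$, and Chernoff's bound applies. ∎

Next we describe the Hessenberg form of a corner. Let $N\ge2m$, let $O$ be Haar in $\mathrm O(N)$, and let $M$ be its $m\times m$ corner. For a fixed unit vector $q_1\in\mathbb R^m$, apply Gram–Schmidt to $q_1,Mq_1,M^2q_1,\dots$ to get an orthogonal matrix $Q=(q_1,\dots,q_m)$. Then $H=Q^\top MQ$ is upper Hessenberg, with subdiagonal entries $h_j=H_{j+1,j}>0$.

By conjugation invariance, the law $\mathbb H_{m,N}$ of $H$ does not depend on $q_1$. Moreover $Q$ is independent of $H$ and uniform among orthogonal matrices with first column $q_1$.

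For $2\ell<m$, let $L$ be the upper left $(\ell+1)\times\ell$ block of $H$, and put
$$\omega=\log\frac{\|H^\ell e_1\|}{h_1\cdots h_\ell}.$$
This is a function of $L$ that is unchanged when $L$ is multiplied by a positive scalar. It is nonnegative, because the $(\ell+1)$-st coordinate of $H^\ell e_1$ is $h_1\cdots h_\ell$.

**Lemma B.4.** *Under $\mathbb H_{m,N}$, the block $L$ has density proportional to*
$$\prod_{j\le\ell}h_j^{m-j-1}\,\det(I-L^\top L)^{(N-m-\ell-1)/2}\,\mathbf 1_{\|L\|<1},$$
*and it is independent of the rows of $H$ with index at least $\ell+2$.*

*Proof.* Put $o_j=Oq_j$. The vectors $q_1,\dots,q_j$ are determined by $o_1,\dots,o_{j-1}$. By induction, given $o_1,\dots,o_j$, the matrix $O$ restricts to a uniform isometry from $\{q_1,\dots,q_j\}^\perp$ onto $\{o_1,\dots,o_j\}^\perp$.

In particular $(o_1,\dots,o_\ell)$ is a uniform orthonormal frame, and its projection to $\mathbb R^m$ has density (A.4). Express the $j$-th projected column in the coordinates $q_1,\dots,q_j$, and use polar coordinates in the other $m-j$ directions. This gives the stated density.

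The space $V=\mathbb R^m\ominus\operatorname{span}(q_1,\dots,q_{\ell+1})$ is orthogonal to $o_1,\dots,o_\ell$. Given these vectors, the compression of $O$ from $\mathbb Rq_{\ell+1}\oplus V$ to $V$ is therefore a corner of a Haar matrix in $\mathrm O(N-\ell)$. Its law does not depend on $o_1,\dots,o_\ell$. Continuing Gram–Schmidt from $q_{\ell+1}$ computes the rows in question from this compression alone. ∎

**Lemma B.5.** *There are absolute constants $c_0,C>0$ such that the following holds with $\ell_0=\lfloor c_0\sqrt d/\log d\rfloor$. If $d/2\le m\le d$, $N\ge2m$ and $\ell\le\ell_0$, then*
$$\mathbb H_{m,N}\bigl(\omega\le C\ell\log d/\sqrt d\bigr)\ge1/2 .$$

*Proof.* Multiply $H$ by $\sqrt{N/m}$, and put $\vartheta=\ell\log d/\sqrt d\le c_0$. Given $o_1,\dots,o_{j-1}$, the vector $o_j$ is uniform on the unit sphere of a space of dimension $N-j+1$. This has two consequences.

First, $(H_{ij})_{i\le j}$ is conditionally centered and subgaussian, with variance proxy $C/d$. Second, the $h_j^2$ are independent, with law $\frac Nm\mathrm{Beta}(\frac{m-j}2,\frac{N-m+1}2)$. So $\log h_j$ has mean $O(\ell/d)$ and variance $O(1/d)$. By Kolmogorov's inequality, with probability at least $0.9$,
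$$\max_{j\le\ell}|\log(h_1\cdots h_j)|\le C\vartheta.\tag{B.3}$$

Define monic polynomials by $P_0=1$ and
$$P_j=zP_{j-1}+\delta_j,\qquad\delta_j=-\sum_{i\le j}H_{ij}\,h_i\cdots h_{j-1}\,P_{i-1}.$$
By induction,
$$P_j(H)e_1=h_1\cdots h_j\,e_{j+1},\qquad P_j=z^j+\sum_{i\le j}z^{j-i}\delta_i.\tag{B.4}$$
Let $\|\cdot\|_\infty$ be the supremum norm on the unit circle. By Bernstein's inequality, for a polynomial of degree at most $\ell$ it is at most twice the maximum over the $16\ell$-th roots of unity.

Let $\bar\delta_j=\delta_j$ if $|\log(h_1\cdots h_i)|\le1$ and $\|P_i\|_\infty\le2$ for all $i<j$, and let $\bar\delta_j=0$ otherwise. For $|z|=1$, the $\bar\delta_j(z)$ are martingale differences with subgaussian variance proxy $C\ell/d$. Hence $\mathbb E\|\bar\delta_j\|_\infty^2\le C\ell\log d/d$.

Every martingale of $q\times q$ matrices with $M_0=0$ satisfies
$$\mathbb E\max_j\|M_j\|^2\le C\log(2q)\sum_j\mathbb E\|M_j-M_{j-1}\|^2 .$$
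This follows from the uniform smoothness of the Schatten classes [21, 22] and Doob's inequality. We apply it to two martingales.

- The first consists of the diagonal matrices listing $\sum_{i\le j}z^{-i}\bar\delta_i(z)$ at the roots of unity.
- The second has increments $N_i$. These are square matrices with columns indexed by $0,\dots,\ell$, whose $j$-th column is the coefficient vector of $z^{j-i}\bar\delta_i$ for $j\ge i$, and zero for $j<i$. Parseval's identity gives $\|N_i\|\le\|\bar\delta_i\|_\infty$.

Thus, with probability at least $0.8$,
$$\max_{j\le\ell}\Bigl\|\sum_{i\le j}z^{-i}\bar\delta_i\Bigr\|_\infty\le C\vartheta,\qquad\Bigl\|\sum_{i\le\ell}N_i\Bigr\|\le C\vartheta.\tag{B.5}$$
Choose $c_0$ so that $C\vartheta\le1/2$. On the events (B.3) and (B.5), induction using (B.4) gives $\bar\delta_j=\delta_j$ for all $j\le\ell$. Then (B.4) says that
$$(e_1,He_1,\dots,H^\ell e_1)\Bigl(I+\sum_iN_i\Bigr)=(e_1,\ h_1e_2,\ \dots,\ h_1\cdots h_\ell\,e_{\ell+1}).$$
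Hence $\|H^\ell e_1\|\le e^{C\vartheta}/(1-C\vartheta)$. Together with (B.3), this bounds $\omega$. ∎

**Lemma B.6.** *Let $\ell\le\ell_0$, and let $k$ be an integer with $\min(k,d-k)\ge10\sqrt d\log d$. Put $\Theta=n^\ell\|H^\ell e_1\|^2$, and let $\mathbb Q$ be the probability measure proportional to $\Theta^{-k/2}\,\mathbb H_{d,nd}$. With high $\mathbb Q$-probability,*
$$\Bigl|\frac1\ell\log\Theta-\log\rho(k)\Bigr|\le\frac{C\sqrt d\log d}{d-k}.$$

*Proof.* Put
$$m=d-k,\qquad b=nd-d-\ell-1,\qquad e^{u_*}=\frac m{m+b}\le\frac12,\qquad\varepsilon=\frac{\sqrt d\log d}m\le\frac1{10},$$
and $u=\ell^{-1}\sum_{j\le\ell}\log h_j^2$. Then
$$\ell^{-1}\log\Theta=\log n+u+2\omega/\ell,\qquad\log n+u_*=\log\rho(k)+O(\ell/d).$$
It suffices to show that $\omega\le C\ell\varepsilon$ and $|u-u_*|\le2\varepsilon$.

By Lemma B.4, the $\mathbb Q$-density of $L$ is proportional to $e^{-\mathcal E-k\omega}\prod_jh_j^{-j-1}$, where
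$$\mathcal E(L)=-\frac{m\ell}2(u-u_*)-\frac b2\log\frac{\det(I-L^\top L)}{(1-e^{u_*})^\ell},$$
and $\mathcal E=\infty$ if $\|L\|\ge1$.

*Step 1: an energy bound.* Put $\tilde L=e^{-u_*/2}L$, with subdiagonal entries $\tilde h_j$. Convexity of $Y\mapsto-\log\det(I-Y)$ at $Y=e^{u_*}I$ gives
$$\mathcal E\ge\frac m2\Bigl[\sum_j(\tilde h_j^2-1-\log\tilde h_j^2)+\sum_{i\le j}\tilde L_{ij}^2\Bigr]\ge0.$$
Since $m\ge4(\ell+1)$, integrating each coordinate shows that $\int e^{-\mathcal E/2}\prod_j\tilde h_j^{-j-1}\,d\tilde L\le C^{\ell^2}$.

On the cube where all $|\tilde h_j-1|$ and all $|\tilde L_{ij}|$ with $i\le j$ are at most $d^{-4}$, we have $\mathcal E+k\omega\le C\ell^2d^{-3}$. The normalizing constant in the variable $\tilde L$ is therefore at least $d^{-C\ell^2}$. So $\mathbb E_{\mathbb Q}\,e^{\mathcal E/2+k\omega}\le d^{C\ell^2}$, and with high probability
$$\mathcal E+k\omega\le\mathcal E_0:=C\ell^2\log d.\tag{B.6}$$

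*Step 2: the bound on $\omega$.* If $k\ge d/2$, then (B.6) gives $\omega\le C\ell\varepsilon$.

Let $k<d/2$. By Lemma B.4, the $\mathbb Q$-law of $L$ is its law under $\mathbb H_{d-k,\,nd-k}$, weighted by $e^{-k\omega}$. With $\omega_0=C\ell\log d/\sqrt d\le C\ell\varepsilon$, Lemma B.5 gives
$$\mathbb Q(\omega>2\omega_0)\le2e^{-k\omega_0}\le2e^{-\log^2d}.$$

*Step 3: the bound on $u$.* The $j$-th column of $L$ has $j+1$ free entries. Hence the measure $e^{-k\omega}\prod_jh_j^{-j-1}dL$ is invariant under dilations of $L$. Consequently, an event on which one fixed dilation lowers $\mathcal E$ by at least $t$ has $\mathbb Q$-probability at most $e^{-t}$.

Write the eigenvalues of $L^\top L$ as $e^{u+v_a}$. Dilations shift $u$ and fix the $v_a$. By Cauchy–Binet, $\det L^\top L\ge\prod_jh_j^2$, so $\sum_av_a\ge0$. With $\varphi(u)=-\log(1-e^u)$ we have $\mathcal E=\frac\ell2J+\frac b2f$, where
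$$J=b(\varphi(u)-\varphi(u_*))-m(u-u_*),$$
$$f=\sum_a\bigl(\varphi(u+v_a)-\varphi(u)\bigr)=\varphi'(u)\sum_av_a+\sum_av_a^2\int_0^1(1-s)\varphi''(u+sv_a)\,ds .$$
All derivatives of $\varphi$ are positive. Thus both sums on the right are nonnegative and $\partial_uf\ge0$. Also $\partial_uf\le Cf$ as long as $\|L\|^2\le0.9$. Since $b\varphi'(u_*)=m$, we have $J'\ge m(e^{u-u_*}-1)$ for $u\ge u_*$, and the reverse inequality for $u\le u_*$.

If $u\ge u_*+2\varepsilon$, then decreasing $u$ by $\varepsilon$ lowers $\mathcal E$ by at least $\ell m\varepsilon^2/2$.

Suppose that $u\le u_*-2\varepsilon$ and $\mathcal E\le\mathcal E_0$. Then $f\le2\mathcal E_0/b=O(1/\log d)$. This forces $\|L\|^2\le3/4$: as $e^u\le1/2$, an eigenvalue above $3/4$ would contribute at least a positive constant to the last sum in $f$. Increasing $u$ by $\varepsilon$ therefore keeps $\|L\|^2\le0.9$, and it lowers $\mathcal E$ by at least
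$$\ell m\varepsilon^2/4-C\varepsilon\mathcal E_0\ge\ell m\varepsilon^2/8 .$$
Here we used $\mathcal E_0/(\ell m\varepsilon)=C\ell/\sqrt d=o(1)$.

Since $\ell m\varepsilon^2\ge\log^2d$, both events have probability at most $e^{-(\log^2d)/8}$. ∎

**Lemma B.7.** *With high probability,*
$$\max_{\ell\le\ell_0}\ \sup_{\gamma>0}\ |D(T^\ell X,\gamma)-\kappa(\ell,\gamma)|\le C\sqrt d\log d.$$

*Proof.* Under the coupling of Lemma B.2, $\operatorname{rank}(T^\ell-Z^\ell)\le C\ell_0\log^2d$. By (A.2), it suffices to prove the statement for $Z$. Let $\Delta=C_1\sqrt d\log d$ with $C_1$ large. Fix $\ell\le\ell_0$ and an integer $k$ with $\Delta<k<\operatorname{rank}X-\Delta$.

*The weighted measure.* Let $\xi\sim N(0,I_p)$. Given $\xi$, let $Q$ be uniform among orthogonal matrices with first column $X\xi/\|X\xi\|$. Let $H\sim\mathbb H_{d,nd}$ be independent of $(\xi,Q)$. Then $Z=\sqrt n\,QHQ^\top$ has the required law and is independent of $\xi$, and $\|Z^\ell X\xi\|^2=\Theta\|X\xi\|^2$.

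Adjoin a variable $\Gamma>0$ by multiplying the joint law by
$$\gamma^{-k/2-1}\exp\bigl(-\|Z^\ell X\xi\|^2/2\gamma\bigr)\,d\gamma$$
and normalizing. The resulting measure has two descriptions.

- Put $\Gamma=\Theta\Gamma_0$. The weight factorizes, so $H$ has law $\mathbb Q$ and is independent of $(\xi,Q,\Gamma_0)$, and $\Gamma_0\sim\pi_{X,k}$. This also shows that the total mass is finite.
- Integrating out $\xi$ shows that, given $Z$, the variable $\Gamma$ has law $\pi_{Z^\ell X,k}$.

Lemma B.6 and (A.1) give $\rho(k+\Delta)^\ell\le\Theta\le\rho(k-\Delta)^\ell$ with high probability. Applying Lemma B.3 to both descriptions, we get with high probability
$$\gamma_\ell(k+\Delta)\le\Gamma\le\gamma_\ell(k-\Delta),\qquad|D(Z^\ell X,\Gamma)-k|\le\Delta.\tag{B.7}$$

*Removing the weight.* The factor $\Theta^{-k/2}$ depends only on $L$. By Lemma B.4, the rows of $H$ with index at least $\ell+2$ have the same law under $\mathbb Q$ as under $\mathbb H_{d,nd}$. Keep these rows, and resample the others from their conditional law under $\mathbb H_{d,nd}$. This gives a matrix $H'\sim\mathbb H_{d,nd}$ that is independent of $(\xi,Q)$. Given $\xi$, the law of $Q$ is unchanged by the weight. Hence $Z'=\sqrt n\,QH'Q^\top$ has the original, unweighted law of $Z$.

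The range of $H-H'$ lies in $\operatorname{span}(e_1,\dots,e_{\ell+1})$, and $H$ is upper Hessenberg. So the range of
$$H^\ell-H'^\ell=\sum_{a=0}^{\ell-1}H^a(H-H')H'^{\ell-1-a}$$
lies in $\operatorname{span}(e_1,\dots,e_{2\ell})$. Thus $\operatorname{rank}(Z^\ell-Z'^\ell)\le2\ell\le\Delta$. By (A.2), (B.7) and monotonicity in $\gamma$, with high probability,
$$D(Z'^\ell X,\gamma_\ell(k-\Delta))\le k+2\Delta,\qquad D(Z'^\ell X,\gamma_\ell(k+\Delta))\ge k-2\Delta .$$
These inequalities involve only $Z'$. Take a union bound over $k$ and $\ell$. For given $\gamma$, use the first with $k=\lceil\kappa+\Delta\rceil$ and the second with $k=\lfloor\kappa-\Delta\rfloor$. When such a $k$ is out of range, use $0\le D\le\operatorname{rank}X$ instead. This gives $|D-\kappa|\le3\Delta+1$. ∎

### B.3 Long Words

Call $r\in(0,2]$ *admissible* if it is at distance at least $d^{-4}$ from the modulus of every eigenvalue of $T$. Every subinterval of length $d^{-2}$ contains an admissible point. Let $k(r)$ be the number of eigenvalues of modulus greater than $r$.

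**Lemma B.8.** *With high probability, $\|(z-T)^{-1}\|\le d^C$ whenever $|z|$ is admissible.*

*Proof.* Since $\mathbb E\|T\|_2^2=d$, the event $\|T\|\le b:=d^C$ has high probability. We condition on it, which preserves orthogonal invariance. For almost every $z$ with $|z|\le3$, we have $y=|\operatorname{Im}z^2|>0$, and $R=(z-T)^{-1}$ exists almost surely. Fix such a $z$.

The complex symmetric matrix $S=I+RT+(RT)^\top$ satisfies
$$(z-T)\,S\,(z-T)^\top=z^2-TT^\top .$$
All singular values of the right side are at least $y$. Hence
$$\|S\|\ge y/(4b^2),\qquad\|R\|\le2b\|S\|/y.\tag{B.8}$$

Let $x$ be an independent uniform unit vector, and put $T_x=T(I-2xx^\top)$. Then
$$Y:=\frac{\det(z-T_x)}{\det(z-T)}=x^\top Sx.$$
The pair $(T,T_x)$ is exchangeable, so $Y$ and $1/Y$ have the same law. Moreover
$$\mathbb P(|Y|\le t\|S\|\mid T)\le C\sqrt{dt}.\tag{B.9}$$
To see this, note that the real or imaginary part of $S$ has an eigenvalue of modulus at least $\|S\|/2$. For a standard Gaussian vector $v$, conditioning on the other eigen-coordinates gives $\mathbb P(|v^\top Sv|\le t\|S\|)\le C\sqrt t$. Now write $x=v/\|v\|$, and use that $\|v\|^2\le2d$ with probability at least $1/2$, independently of $x$.

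By (B.9), $|Y|\ge c\|S\|/d$ with conditional probability at least $1/2$. Using (B.8), the symmetry of $Y$, and (B.9) again,
$$\mathbb P(\|R\|\ge s)\le2\,\mathbb P\Bigl(|Y|\ge\frac{csy}{2bd}\Bigr)=2\,\mathbb P\Bigl(|Y|\le\frac{2bd}{csy}\Bigr)\le\frac{Cdb^{3/2}}{y\sqrt s}.$$
Thus $\mathbb E\|R\|^{1/4}\le d^Cy^{-1/2}$, which is integrable over $|z|\le3$. By Markov's inequality, the area integral of $\|R\|^{1/4}$ over this disk is at most $d^C$ with high probability. The function $\|R\|^{1/4}$ is subharmonic off the spectrum. Its mean value inequality on disks of radius $d^{-4}/2$ finishes the proof. ∎

**Lemma B.9.** *With high probability, for all admissible $r$ and all $\ell\ge1$, with $k=k(r)$,*
$$s_k(T^\ell X)\ge d^{-C}r^\ell s_k(X)\quad(\text{if }k\ge1),\qquad s_{k+1}(T^\ell X)\le d^Cr^\ell s_{k+1}(X).$$

*Proof.* Let $\Pi$ be the spectral projection for the eigenvalues outside the circle $|z|=r$. It is a real matrix. Integrating $z^{\pm\ell}(z-T)^{-1}$ over the circle gives
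$$\|T^\ell(I-\Pi)\|\le d^Cr^\ell,\qquad\|T^{-\ell}\Pi\|\le d^Cr^{-\ell},$$
where the inverse is taken on the range of $\Pi$.

Let $E$ be spanned by the first $k$ vectors of a fixed left singular basis of $X$, and let $F=\ker\Pi$. Fix $0<k<d$ and condition on a gap between the $k$-th and $(k+1)$-st largest eigenvalue moduli. By conjugation invariance, $F$ is uniform of codimension $k$. It thus has the law of $\ker G$ for a standard Gaussian $k\times d$ matrix $G$, and $\operatorname{dist}(y,\ker G)\ge\|Gy\|/\|G\|$. The square Gaussian matrix $G|_E$ satisfies $\mathbb P(s_k\le t)\le t\sqrt k$ [23]. So, with high probability and for all $k$, the smallest angle between $E$ and $F$ has sine at least $d^{-C}$.

If $s_k(X)>0$ and $v$ lies in the span of the first $k$ right singular vectors of $X$, then $Xv\in E$ and
$$\|T^\ell Xv\|\ge d^{-C}r^\ell\|\Pi Xv\|\ge d^{-C}r^\ell\operatorname{dist}(Xv,F)\ge d^{-2C}r^\ell s_k(X)\|v\|.$$
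The space $\{v:Xv\in F\}$ has codimension at most $k$, and on it
$$\|T^\ell Xv\|\le d^Cr^\ell\|Xv\|\le d^{2C}r^\ell\operatorname{dist}(Xv,E)\le d^{2C}r^\ell s_{k+1}(X)\|v\|.$$
The min–max principle gives both claims. The cases $k=0$ and $k=d$ need no angle estimate. ∎

*Proof of Theorem 3.1.* Assume the conclusions of Lemmas B.7 and B.9, both for $X$ and for $I_d$. Only the lengths $\ell\ge\ell_0$ remain. Let $B$ be a large constant. By (A.1), there is $w=C_2\sqrt d\log^2d$ such that
$$\rho(j+w)^\ell\le d^{-B}\rho(j)^\ell\qquad(\ell\ge\ell_0,\ 0\le j\le d-w).\tag{B.10}$$

*Locating the eigenvalues.* Let $r\le1$ be admissible, and define $i\in[0,d)$ by $r^2=\rho(i)$. We claim that
$$|k(r)-i|\le2w.\tag{B.11}$$
For the data matrix $I_d$ we have $\gamma_{\ell_0}(j)=\rho(j)^{\ell_0}(d-j)/j$.

If $i+w<d$, then $\gamma_{\ell_0}(i+w)\le d^{1-B}r^{2\ell_0}$. Lemma B.9, (A.3) and Lemma B.7 give
$$k(r)-1\le D\bigl(T^{\ell_0},\gamma_{\ell_0}(i+w)\bigr)\le i+w+C\sqrt d\log d.$$
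If $i-w>0$, then $\gamma_{\ell_0}(i-w)\ge d^{B-1}r^{2\ell_0}$, and in the same way
$$k(r)+1\ge D\bigl(T^{\ell_0},\gamma_{\ell_0}(i-w)\bigr)\ge i-w-C\sqrt d\log d.$$
In the excluded cases the corresponding half of (B.11) is trivial. This proves the claim.

Since $|(\sqrt\rho)'|\ge1/(4d)$, every interval of length $w$ in $[0,d)$ contains an $i$ for which $\sqrt{\rho(i)}$ is admissible.

*Conclusion.* Return to $X$. Fix $\ell\ge\ell_0$ and $\gamma>0$, so that $\gamma=\rho(\kappa)^\ell\gamma_X(\kappa)$.

If $\kappa\ge7w$, choose an admissible $r$ with $i\in[\kappa-4w,\kappa-3w]$. Then $k=k(r)\in[\kappa-6w,\kappa-w]$. By (A.3), $s_k(X)^2\ge\gamma_X(\kappa)/d$. Lemma B.9 and (B.10) give
$$s_k(T^\ell X)^2\ge d^{B-2C-1}\gamma\ge d\gamma .$$
So $d_{\rm eff}\ge\kappa-6w-1$.

If $\kappa\le d-7w$, choose $i\in[\kappa+3w,\kappa+4w]$. Then $k\in[\kappa+w,\kappa+6w]$, and $s_{k+1}(X)^2\le d\gamma_X(\kappa)$ by (A.3). It follows that $s_{k+1}(T^\ell X)^2\le\gamma/d$, so $d_{\rm eff}\le\kappa+6w+1$.

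Together with $0\le d_{\rm eff}\le d$, these bounds give $|d_{\rm eff}-\kappa|\le7w$ in all cases. ∎

## C Proof of Theorem 3.2

**Lemma C.1.** *For large $d$ and all $n\ge2$, the expected number of eigenvalues of $T$ with modulus at least $1+d^{-1/2}$ is at least $c\sqrt d$.*

*Proof.* *Step 1: typical singular values.* Put $\Sigma=T^\top T$. With probability at least $1/4$, the matrix $\Sigma$ is invertible and
$$|\operatorname{Tr}\Sigma-d|\le C,\qquad\operatorname{Tr}\Sigma^4\le Cd,\qquad\operatorname{Tr}(\Sigma-I)^2\ge cd.\tag{C.1}$$
The four properties are checked as follows.

- The function $\det T$ is analytic on each component of $\mathrm O(d)^n$. It is nonzero at $U_i=\operatorname{diag}(\pm1,1,\dots,1)$ unless the signs sum to zero. So $T$ is invertible with probability at least $1/2$.
- The variable $\operatorname{Tr}\Sigma$ has mean $d$ and variance at most $2$.
- In the expansion of $\mathbb E\operatorname{Tr}\Sigma^4$, sign symmetry leaves only the terms in which each $U_i$ occurs an even number of times. Hence $\mathbb E\operatorname{Tr}\Sigma^4\le105d$.
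- The last bound follows from Lemma B.1, since $\mu_n([-1/2,1/2])\ge c$ for all $n$.

Condition on such a $\Sigma$. Then $T=O\Sigma^{1/2}$ with $O$ Haar.

*Step 2: invariant planes.* Let $E\subset\mathbb R^d$ be a uniform plane. Let $\Sigma_1$ be the compression of $\Sigma$ to $E$, and let $\Sigma_2$ be its Schur complement on $E^\perp$. Put $T_a=O_a\Sigma_a^{1/2}$, with independent Haar $O_1\in\mathrm O(2)$ and $O_2\in\mathrm O(d-2)$. For a nonnegative function $f$ of the spectrum, the coarea formula of [12, Sections 3–4] states that
$$\mathbb E\sum_{F:\ \dim F=2,\ TF=F}f(T|_F)=\mathbb E\Bigl[f(T_1)\,\bigl|\det(I-T_2\otimes T_1^{-\top})\bigr|\Bigr].\tag{C.2}$$
This is the Kac–Rice formula for the fixed points of $F\mapsto TF$. The image of each plane is uniform, and the derivative at a fixed plane is $Y\mapsto T_2YT_1^{-1}$.

Take $f$ to be the indicator that the eigenvalues $z,\bar z$ are nonreal with $|z|\ge1+d^{-1/2}$. The left side of (C.2) is then at most the expectation to be bounded. On the right side, $|z|^2=(\det\Sigma_1)^{1/2}$ and the determinant equals $|\det(I-T_2/z)|^2$.

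The exterior powers are inequivalent absolutely irreducible representations of $\mathrm O(d-2)$. Schur orthogonality therefore gives
$$\mathbb E_{O_2}|\det(I-T_2/z)|^2=\sum_{j=0}^{d-2}\binom{d-2}j^{-1}\mathrm e_j(\Sigma_2)\,|z|^{-2j},\tag{C.3}$$
where $\mathrm e_j$ is the $j$-th elementary symmetric function of the eigenvalues.

*Step 3: estimates.* Realize $E$ as the range of a Gaussian $d\times2$ matrix $G$. Then
$$\Sigma_1-I=(G^\top G)^{-1/2}G^\top(\Sigma-I)G\,(G^\top G)^{-1/2}.$$
By (C.1) and Lyapunov's central limit theorem, the matrices $\sqrt d(\Sigma_1-I)$ are tight, and every subsequential limit is a nondegenerate Gaussian symmetric matrix. Hence, with probability at least $c$,
$$\|\Sigma_1-(1+4d^{-1/2})I\|\le d^{-1/2}.$$
On this event $T_1$ has nonreal eigenvalues with conditional probability at least $1/4$. They then satisfy $1+3d^{-1/2}\le|z|^2\le1+5d^{-1/2}$, so $f(T_1)=1$.

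The matrix $\Sigma-(0\oplus\Sigma_2)$ is positive semidefinite of rank two, and $\|\Sigma\|\le Cd^{1/4}$. Thus
$$p_1:=\operatorname{Tr}\Sigma_2\ge d-Cd^{1/4},\qquad p_2:=\operatorname{Tr}\Sigma_2^2\le Cd .$$
Removing the terms with a repeated index from $p_1^j$ gives $j!\,\mathrm e_j\ge p_1^j(1-j^2p_2/p_1^2)$. Every term of (C.3) with $j\le c\sqrt d$ is therefore at least $1/2$. So the right side of (C.2) is at least $c\sqrt d$. ∎

*Proof of Theorem 3.2.* Use Lemma B.9 for $I_d$, with failure probability $d^{-2}$. Choose an admissible $r\in[1+\frac12d^{-1/2},1+d^{-1/2})$ and put $k=k(r)$. For $\ell\ge C\sqrt d\log d$ and $k\ge1$, we get $s_k(T^\ell)\ge d$, and hence $s_k(T^\ell X)^2\ge\gamma$. Thus $d_{\rm eff}\ge k/2$. The failure event contributes at most $1/d$ to the expectation in Lemma C.1, and the theorem follows. ∎

## D Proofs of the Corollaries

*Proof of Corollary 3.3.* With $t=k/d$ and $n=n_w^{1/\ell}$,
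$$-\ell\log\rho(k)=\sum_{j\ge1}\frac{t^j}j\,\ell\bigl(1-n_w^{-j/\ell}\bigr).$$
The $\ell$-derivative of $\ell(1-n_w^{-j/\ell})$ is $1-x+x\log x$, where $x=n_w^{-j/\ell}$. Between the two word lengths we have $x\le1/2$, so this derivative exceeds $1/7$. Passing to $(n',\ell')$ therefore lowers $\log\gamma_\ell(k)$ by at least $t/7$. This gives $\kappa'<\kappa$, and Theorem 3.1 gives the displayed inequality.

For $XX^\top=I_d$, put $F(t)=\log\frac t{1-t}-\ell\log\rho(dt)$ and $y'=\kappa'/d$. Then
$$F(y)=-\log\gamma\ge F(y')+y'/7 .$$
If $y'<y/2$, the claimed gap is immediate. Otherwise $F'\le2(1+\ell y)/(y(1-y))$ on $[y',y]$, and the gap follows from the mean value theorem. ∎

*Proof of Corollary 3.4.* With $y=\kappa/d$, equation (2.1) reads
$$\log\frac{1-y}{\gamma y}=-\ell\log\rho(dy).$$
The right side is at least $\ell y/2$, so $y\to0$ as $\ell\to\infty$. It then equals $\ell y(1-1/n)(1+O(y))$. Hence $y\sim\frac n{n-1}\frac{\log\ell}\ell$, uniformly in $n$.

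In the three regimes, $\kappa$ is respectively much larger than $\sqrt d\log^2d$, at most $O(\sqrt d)$, and $o(\sqrt d)$. Theorems 3.1 and 3.2 give the three assertions. ∎
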